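# The Price of Cliques and Stars in Simple Symmetric Fractional Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a simple symmetric fractional hedonic game, the agents are the vertices of an unweighted undirected graph, and the utilitarian welfare of a coalition is its average degree. Hanaka, Ikeyama, and Ono showed that every block graph has a welfare-maximizing partition into cliques and stars. This paper asks how far these two shapes suffice on other graphs. We prove that they are optimal on all induced subgraphs of a graph if and only if the graph has no induced diamond and no induced $K_{2,3}$. On arbitrary graphs they lose a factor of at most $12/(6+\sqrt{11})\approx1.288$, and this constant is best possible. We also compute in polynomial time a partition into cliques and stars whose utilitarian welfare is within a factor $49/32\approx1.531$ of the unrestricted optimum. This improves the known ratio of 2 for these games, and equivalently for Max Dense Graph Partition.

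**Keywords:** Fractional hedonic game · cliques and stars · approximation algorithm.

## 1 Introduction

### 1.1 Definition and motivation

A *fractional hedonic game* [3] is a coalition formation game in which an agent judges a coalition by the average value of its members. Throughout this paper the game is *simple* and *symmetric*. That is, the agents are the vertices of an unweighted undirected graph, and the utility of an agent is the fraction of its coalition adjacent to it. The *utilitarian welfare* of a partition is the total utility. It equals the sum of the average degrees of the coalitions, so maximizing it is a natural way to cluster a network.

Optimal coalitions can have complicated shapes. On block graphs, however, Hanaka, Ikeyama, and Ono [12] proved that some optimal partition consists of induced cliques and induced stars, and they built an exact algorithm on this fact. These are the two simplest kinds of community: a group of mutual friends, and a group held together by one person.

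Neither shape is enough alone. Cliques lose a factor approaching 2 on a large star, while induced stars and edges lose a factor approaching 2 on a large clique. This suggests a question that does not seem to have been considered.

> *Beyond block graphs, when is it free to require every coalition to be a clique or a star, and how much can this requirement cost?*

Let $\mathrm{opt}(G)$ be the maximum utilitarian welfare, and let $\mathrm{cs}(G)$ be the maximum over partitions into induced cliques and induced stars. For a graph with at least one edge, we call $\mathrm{opt}(G)/\mathrm{cs}(G)$ the *price of cliques and stars*.

### 1.2 Our contribution

We first identify the largest hereditary class on which the price is 1. It consists of the graphs with no induced diamond and no induced $K_{2,3}$ (Theorem 1). Besides block graphs, this class contains all graphs without 4-cycles, line graphs of triangle-free graphs, grids, and hypercubes.

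Our main result is that the supremum of the price over all graphs is exactly $12/(6+\sqrt{11})$ (Theorem 2). It is approached by complete split graphs in which about 53.7% of the vertices form the independent set.

Theorem 2 is an existence statement. With a larger constant, a suitable partition can be found efficiently: we give a deterministic polynomial-time $49/32$-approximation of $\mathrm{opt}(G)$ that forms only cliques of size at most seven and stars with two leaves (Theorem 3). Whether the ratio 2 can be improved was asked in [4, 5] and [1, Section 4.3]. Table 1 summarizes the results.

**Table 1.** Utilitarian welfare in simple symmetric fractional hedonic games.

| question | earlier work | this paper |
|---|---|---|
| hereditary classes with price 1 | block graphs [12]; triangle-free graphs without $K_{2,3}$ (follows from [6]) | exactly those with no induced diamond or $K_{2,3}$ [Thm. 1] |
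| worst-case price | at most 2 (follows from [4]) | exactly $12/(6+\sqrt{11})$ [Thm. 2] |
| polynomial-time ratio | 2 [4] | $49/32$ [Thm. 3] |

### 1.3 Related work

**Complexity and algorithm.** Darlay et al. [10] studied the equivalent dense graph partition problem, proved it NP-hard, and solved it on trees. Aziz et al. [4] showed that a maximum matching is a 2-approximation. Bazgan et al. [5] obtained better ratios on cubic graphs and on graphs of large minimum degree, and proved NP-hardness on cubic graphs. Their hard instances have no 4-cycles, so the problem remains NP-hard on the class of Theorem 1. Recently, Ma et al. [15] used star packings to obtain 2-approximations for egalitarian and Nash welfare.

The second step of our algorithm removes cliques greedily without increasing the number of unavoidable singletons. This idea is the restricted phase of Duh and Fürer [11] for set cover and color saving (see also [2]). Lemma 6 is a version of their $H_k-1/2$ bound, which we prove in the form needed here. The first step is a standard reduction in the spirit of the expansion lemma [9]. The new ingredient is the comparison of this greedy procedure with arbitrary coalitions (Lemma 8).

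**Stability.** The shapes of good coalitions have also been studied to bound the price of stability. Bilò et al. [7] used star partitions to obtain the bound $6(3-2\sqrt2)$ on bipartite graphs, and Kaklamanis et al. [14] obtained the value 1 for girth at least five. Bilò [6] recently proved that every triangle-free graph has an optimal partition into complete bipartite graphs and singletons. Since $K_{2,2}$ splits into two edges without loss, this implies the triangle-free case of Theorem 1.

Section 2 fixes notation. Section 3 proves the characterization, Section 4 determines the worst-case price, and Section 5 presents the algorithm.

## 2 Preliminaries

### 2.1 Definitions, terminologies, and notation

Let $G=(V,E)$ be a graph with $n$ vertices and $m$ edges. We write $e(X)$ for the number of edges inside $X$, and $e(X,Y)$ for the number of edges between disjoint sets $X$ and $Y$. The set $N(S)$ consists of all vertices with a neighbor in $S$, and it may intersect $S$. A vertex is *complete* to a set if it is adjacent to all its members. The *diamond* is $K_4$ minus an edge.

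A *star* is a vertex set inducing $K_{1,\ell}$ with $\ell\ge2$. It has one *center* and $\ell$ *leaves*. Singletons and edges count as cliques, so no set is both a clique and a star. A *cs-partition* is a partition of $V$ into cliques and stars.

### 2.2 Fractional hedonic game

The utility of $v$ in a coalition $C\ni v$ is $|N(v)\cap C|/|C|$. Hence the utilitarian welfare of $C$ is $\mathrm{uw}(C)=2e(C)/|C|$, and we set $\mathrm{uw}(\emptyset)=0$. The welfare $\mathrm{uw}(\mathcal P)$ of a partition is the sum over its parts. The following properties are immediate.

**Property 1.** A clique of size $k$ has welfare $k-1$, and $K_{1,\ell}$ has welfare $2\ell/(\ell+1)$. Thus the $\ell$-th leaf adds $2/(\ell(\ell+1))$. This amount decreases with $\ell$ and equals $\frac13,\frac16,\frac1{10}$ for $\ell=2,3,4$.

**Property 2.** Every partition $\mathcal P$ of $V$ satisfies $\mathrm{cs}(G)\ge\sum_{C\in\mathcal P}\mathrm{cs}(G[C])$. Hence, if $\mathrm{uw}(C)\le\alpha\,\mathrm{cs}(G[C])$ for all $C\subseteq V$, then $\mathrm{opt}(G)\le\alpha\,\mathrm{cs}(G)$.

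For disjoint coalitions $X$ and $Y$, let $\beta(X,Y)=|Y|\,\mathrm{uw}(X)+|X|\,\mathrm{uw}(Y)$.

**Property 3.** For every partition $\mathcal P$ of $V$,
$$
2m=\sum_X|X|\,\mathrm{uw}(X)+\sum_{\{X,Y\}}2e(X,Y),\qquad
n\,\mathrm{uw}(\mathcal P)=\sum_X|X|\,\mathrm{uw}(X)+\sum_{\{X,Y\}}\beta(X,Y),
$$
where the sums range over parts and over unordered pairs of distinct parts.

## 3 Maximizing utilitarian welfare with cliques and stars: Characterization

In this section we determine when the restriction costs nothing.

**Theorem 1.** *A graph $G$ satisfies $\mathrm{cs}(H)=\mathrm{opt}(H)$ for all its induced subgraphs $H$ if and only if $G$ has no induced diamond and no induced $K_{2,3}$.*

Call a cs-partition *canonical* if it has welfare $\mathrm{cs}(G)$ and, subject to this, maximizes the sum of the squared sizes of its cliques. We prove two lemmas. The first holds in every graph and is used again in Section 4.

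**Lemma 1.** *The cliques and stars of a canonical partition have the following properties.*

- **(a)** *No two leaves are adjacent, and no leaf is complete to a clique.*
- **(b)** *If $Q\ne Q'$ are cliques with $|Q|\ge|Q'|$, then no vertex of $Q'$ is complete to $Q$.*
- **(c)** *A leaf of a star with $\ell\ge3$ leaves has no neighbor in a clique of size two, and is not adjacent to the center of a star with at most $\ell-2$ leaves.*
- **(d)** *Every neighbor of a singleton lies in a clique of size at least three.*
- **(e)** *A vertex in a clique of size at least two is adjacent to at most one singleton, and to at most one leaf of each star with at least four leaves.*
- **(f)** *Every clique of size at least two has a vertex adjacent to no singleton.*
- **(g)** *Let $X$ be a star. The number of non-edges between $X$ and a clique $Q$ is at least $|X|-1$ for every $Q$, and at least $|X|$ for all but at most one $Q$.*

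*Proof.* We show that each violation gives a better cs-partition, using Property 1.

(a) Detaching a leaf loses at most $1/3$. Pairing two adjacent leaves gains 1, and so does adding a leaf to a clique.

(b) Move the vertex to $Q$. If $|Q'|=1$, the welfare increases. Otherwise it is unchanged and the sum of squares increases.

(c) Move the leaf to the other part. By (a), that part becomes an induced star. It has fewer than $\ell$ leaves, so the gain exceeds the loss.

(d) By (a) and (b), a singleton is adjacent to no leaf, to no singleton, and to at most one vertex of a two-vertex clique. If it were adjacent to such a vertex or to a center, it could join as a leaf and increase the welfare.

(e) Form a star from the vertex and the two neighbors in question, which are nonadjacent. This gains $4/3$. The clique loses 1, and the old star, if there is one, loses at most $\frac1{10}+\frac16<\frac13$.

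(f) Otherwise, send each vertex of the clique $Q$ to an adjacent singleton. The resulting cliques have total welfare $|Q|>|Q|-1$.

(g) Let $X$ have center $c$ and $\ell$ leaves. The first claim follows from (a). Suppose that two cliques $Q,Q'$ with $|Q|\ge|Q'|$ each have exactly $\ell$ non-edges to $X$. Then $c$ is complete to both, and each leaf has exactly one non-neighbor in $Q'$. Also $|Q'|\ge2$ by (d).

Suppose first that some $u\in Q'$ is adjacent to all leaves of $X$. Make $u$ their center and move $c$ to $Q$. The welfare is unchanged and the sum of squares increases.

Otherwise, two leaves $x,x'$ have different non-neighbors $z,z'\in Q'$, respectively. Then $\{x,z'\}$ and $(Q'\setminus\{z'\})\cup\{x'\}$ are cliques with total welfare $\mathrm{uw}(Q')+1$. If $\ell\ge3$, removing $x$ and $x'$ from $X$ loses at most $\frac13+\frac16<1$. If $\ell=2$, we also add $c$ to $\{x,z'\}$, which makes the gain 2 against a loss of $4/3$. ∎

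**Lemma 2.** *If $G$ has no induced diamond and no induced $K_{2,3}$, then any two parts $X,Y$ of a canonical partition satisfy $2e(X,Y)\le\beta(X,Y)$.*

*Proof.* As there is no induced diamond, a vertex outside a clique is either complete to it or has at most one neighbor in it.

*Case 1: $X$ and $Y$ are cliques with $|X|\ge|Y|$.* By Lemma 1(b), $e(X,Y)\le|Y|$. If $|X|\ge3$ or $|X|=|Y|=2$, then $\beta(X,Y)\ge2|Y|$. Otherwise $e(X,Y)=0$ by Lemma 1(d).

*Case 2: $X$ and $Y$ are stars with centers $c$ and $c'$.* The leaves are pairwise nonadjacent. So every edge between $X$ and $Y$, other than $cc'$, corresponds to a distinct leaf adjacent to both centers. If $cc'\in E$, two such leaves give an induced diamond. If $cc'\notin E$, three such leaves give an induced $K_{2,3}$. Thus $e(X,Y)\le2$, whereas $\beta(X,Y)\ge6$.

*Case 3: $X$ is a star with center $c$, and $Y$ is a clique.* By Lemma 1(d), we may assume $|Y|\ge2$. By Lemma 1(a), each leaf has at most one neighbor in $Y$.

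If $c$ is complete to $Y$, then no leaf has a neighbor in $Y$. Indeed, such a leaf would induce a diamond with $c$, its neighbor in $Y$, and a non-neighbor in $Y$. Hence $e(X,Y)=|Y|$, while $\beta(X,Y)\ge|Y|+3(|Y|-1)\ge2|Y|$.

Otherwise every vertex of $X$ has at most one neighbor in $Y$, so $e(X,Y)\le|X|$. For $|Y|\ge3$ this suffices, since $\beta(X,Y)\ge2|X|$.

For $Y=\{u,v\}$ we have $\beta(X,Y)>4$, so it is enough to exclude $e(X,Y)\ge3$. By Lemma 1(c), this would force $X$ to have two leaves and each vertex of $X$ to have exactly one neighbor in $Y$. Say that $c$ is adjacent to $u$.

- If both leaves are adjacent to $u$, then $X\cup\{u\}$ induces a diamond.
- If both are adjacent to $v$, then $X\cup Y$ induces $K_{2,3}$.
- Otherwise $X\cup Y$ splits into a triangle and an edge, with welfare $3>\frac43+1$.

Each case is a contradiction. ∎

*Proof of Theorem 1.* If $G$ has neither induced subgraph, Lemma 2 and Property 3 give $\mathrm{uw}(V)=2m/n\le\mathrm{cs}(G)$. The same holds for every induced subgraph, so Property 2 applies with $\alpha=1$.

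Conversely, the diamond has welfare $5/2$ as one coalition. Its cs-partitions have at least two parts, and hence welfare at most $4-2=2$. The graph $K_{2,3}$ has welfare $12/5$ as one coalition. Its cs-partitions contain no triangle and at most two non-singleton parts, so their welfare is at most $1+\frac43<\frac{12}5$. ∎

## 4 Maximizing utilitarian welfare with cliques and stars: General graphs

In this section we determine the worst-case price. Let
$$
q=\frac{6-\sqrt{11}}5\approx0.537,\qquad \rho=\frac{12}{6+\sqrt{11}}\approx1.288 .
$$
Since $5q^2-12q+5=0$, we have $\rho=1+q^2=12q/5$. We also use $\rho>5/4$ and $q<4/7$.

**Theorem 2.** *Every graph $G$ satisfies $\mathrm{opt}(G)\le\rho\,\mathrm{cs}(G)$, and $\rho$ cannot be replaced by a smaller constant.*

### 4.1 Upper bound

By Property 2, it suffices to show that every graph satisfies
$$
2m\le\rho\,n\,\mathrm{cs}(G).\tag{1}
$$
Let $G$ be a counterexample with the fewest vertices, let $\mathcal P$ be a canonical partition, and put $W=\mathrm{cs}(G)$. If we delete some parts of $\mathcal P$ from $G$, the other parts form an optimal cs-partition of what remains. We use this to restrict the parts of $\mathcal P$, and then count non-edges.

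**Lemma 3.** *Every star of $\mathcal P$ has two or three leaves. Moreover, $\mathcal P$ has at most one singleton, and if it has one, then it also has a clique of size at least three.*

*Proof.* Suppose that $X\in\mathcal P$ is a star with $\ell\ge4$ leaves. Then $\rho\,\mathrm{uw}(X)\ge\frac54\cdot\frac85=2$. We claim that $2e(X,Y)\le\rho\beta(X,Y)$ for every other part $Y$.

- If $Y$ is a singleton, then $e(X,Y)=0$ by Lemma 1(d).
- If $Y$ is a larger clique, then $e(X,Y)\le2|Y|$ by Lemma 1(e), and $\rho\beta(X,Y)\ge2|Y|+5(|Y|-1)\ge4|Y|$.
- If $Y$ is a star with at most $\ell-2$ leaves, then $e(X,Y)\le|Y|$ by Lemma 1(a) and (c), and $\rho\beta(X,Y)\ge2|Y|$.
- If $Y$ is a star with at least four leaves, then $e(X,Y)\le|X|+|Y|-1$ by Lemma 1(a), and $\rho\beta(X,Y)\ge2|X|+2|Y|$.
- Otherwise $\ell=4$ and $Y$ has three leaves. Then $2e(X,Y)\le16<\frac54\cdot\frac{139}{10}\le\rho\beta(X,Y)$.

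Write $w=\mathrm{uw}(X)$. Summing the claim over $Y$ and applying (1) to $G-X$ gives
$$
2m\le\rho(n-|X|)(W-w)+|X|w+\rho\bigl((n-|X|)w+|X|(W-w)\bigr)\le\rho nW,
$$
a contradiction.

Next, suppose that $\mathcal P$ has $s\ge1$ singletons, and let $d$ be the number of edges incident to them. By Lemma 1(d), (e), and (f), we have $d\le\sum_Q(|Q|-1)\le W$, where $Q$ ranges over the cliques of $\mathcal P$. Applying (1) to the graph without the singletons gives
$$
2m\le\rho(n-s)W+2d .
$$
The right side is at most $\rho nW$ if $s\ge2$ or $d=0$. So $s=1$ and the singleton has a neighbor. By Lemma 1(d), this neighbor lies in a clique of size at least three. ∎

Let $\mathcal P$ have $r$ cliques, including a possible singleton, and $t$ stars with $L$ leaves in total. By Lemma 3, $t\ge L/3$. The quantity $|X|-\mathrm{uw}(X)$ equals 1 for a clique and $5\ell/6$ for a star with $\ell\in\{2,3\}$ leaves. Therefore
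$$
\Lambda:=\tfrac65(n-W)=L+\tfrac65r .
$$
Let $M=n^2-2m$. This is the number of ordered pairs $(u,v)$ with $uv\notin E$, including those with $u=v$.

**Lemma 4.** $M\ge\Lambda^2-(\Lambda-qn)^2$.

*Proof.* The leaves are pairwise nonadjacent, so $M\ge L^2$. This settles the case $r=0$. For $r\ge1$, we count three kinds of pairs.

- Pairs with both ends in stars contribute at least $L^2+t$.
- Pairs with exactly one end in a star contribute at least $2\bigl((L+t)r-t\bigr)$, by Lemma 1(g).
- Pairs with both ends in cliques contribute at least $K=\sum_{Q,Q'}\min\{|Q|,|Q'|\}$, by Lemma 1(b). This sum is over ordered pairs of cliques, including $Q=Q'$.

Consequently,
$$
M-\Lambda^2\ge\Bigl(t(2r-1)-\tfrac25Lr\Bigr)+\Bigl(K-\tfrac{36}{25}r^2\Bigr).\tag{2}
$$
If there is no singleton, then $K\ge2r^2$. If there is one, Lemma 3 gives
$$
K\ge2(r-1)^2+1+(2r-1)=\tfrac32r^2+\tfrac12(r-2)^2 .
$$
So the second bracket in (2) is positive. If $r\ge2$, then $t(2r-1)\ge\frac L3\cdot\frac{3r}2\ge\frac25Lr$, and hence $M\ge\Lambda^2$.

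Finally, let $r=1$. Then $t+K=n-L$, so (2) reads $M-\Lambda^2\ge n-\frac75L-\frac{36}{25}$. This is positive if $n\ge\frac75\Lambda$. If instead $n<\frac75\Lambda$, then $\Lambda-qn>\Lambda/5$, and so
$$
(\Lambda-qn)^2>\frac{\Lambda^2}{25}\ge\frac{12L}{125}\ge\frac L{15}.
$$
On the other hand, (2) and $t\ge L/3$ give $M-\Lambda^2\ge-L/15$. The lemma follows. ∎

Lemma 4 says that $M\ge2qn\Lambda-q^2n^2$. Hence
$$
2m=n^2-M\le(1+q^2)n^2-\tfrac{12q}5\,n(n-W)=\rho nW .
$$
This contradicts the choice of $G$ and proves (1).

### 4.2 Lower bound

Let $G$ consist of an independent set $I$ of size $b$, a clique on the other $n-b$ vertices, and all edges between them. Give weight $1/6$ to each vertex of $I$ and weight 1 to every other vertex.

A clique contains at most one vertex of $I$, so its welfare is at most its weight. A star has its leaves in $I$ and its center outside $I$. Its welfare is also at most its weight, because every integer $\ell\ge2$ satisfies
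$$
1+\frac\ell6-\frac{2\ell}{\ell+1}=\frac{(\ell-2)(\ell-3)}{6(\ell+1)}\ge0 .
$$
Thus $\mathrm{cs}(G)\le n-\frac56b$, while $\mathrm{opt}(G)\ge\mathrm{uw}(V)=n-1-b(b-1)/n$. For $b=\lfloor qn\rfloor$ and $n\to\infty$, the quotient of these bounds tends to $(1-q^2)/(1-\frac56q)$. This equals $\rho$, since $\rho(1-\frac56q)=1+q^2-2q^2$. The proof of Theorem 2 is complete. ∎

## 5 Maximizing utilitarian welfare with cliques and stars: Algorithm

In this section we show that cliques and stars also beat the factor 2 in polynomial time.

**Theorem 3.** *Given an unweighted graph $G$, one can compute in deterministic polynomial time a partition $\mathcal P$ into cliques of size at most seven and stars with two leaves such that $\mathrm{opt}(G)\le\frac{49}{32}\mathrm{uw}(\mathcal P)$.*

For $U\subseteq V$, let $\mathrm{def}(U)$ be the minimum number of singletons in a partition of $U$ into cliques. Every clique of size at least two splits into edges and triangles. A family of vertex-disjoint edges and triangles covering the maximum number of vertices can be found in polynomial time [8, 13]. Hence $\mathrm{def}(U)$ is computable in polynomial time.

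The algorithm has three steps. We describe each with its guarantee, and then compare the output with the optimum.

### 5.1 Step 1: Removing sets with few neighbors

Call $S$ *crowded* if $|S|>2|N(S)|$. An *assignment* of a vertex set maps each of its vertices to a neighbor and uses each image at most twice. By Hall's theorem, a set has an assignment if and only if it has no crowded subset.

Let $S$ be an inclusion-minimal crowded set. Put $I=S\setminus N(S)$ and $j=|S\cap N(S)|$. No vertex of $S$ has a neighbor in $I$, so $N(I)\subseteq N(S)\setminus S$. Therefore
$$
|I|=|S|-j>2(|N(S)|-j)\ge2|N(I)| .
$$
By minimality $I=S$, so $S$ is independent and disjoint from $N(S)$.

For any $z\in S$, the set $S\setminus\{z\}$ has an assignment. Since $|S|-1\ge2|N(S)|$, it uses every vertex of $N(S)$ exactly twice. This partitions $S\cup N(S)$ into $\{z\}$ and $|N(S)|$ stars with two leaves. We output these coalitions, of total welfare $\frac43|N(S)|$, and delete their vertices.

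Deleting a vertex from a coalition lowers its welfare by at most 2, and deleting an isolated vertex does not lower it. Deleting first $N(S)$ and then $S$ therefore lowers the optimum by at most $2|N(S)|$.

We repeat this until the remaining graph $G_0=(V_0,E_0)$ has no crowded set. If $W_1$ is the total welfare output in this step, then
$$
\mathrm{opt}(G)\le\mathrm{opt}(G_0)+\tfrac32W_1.\tag{3}
$$
Moreover, $V_0$ has an assignment $f$ in $G_0$.

### 5.2 Step 2: Choosing cliques

A clique $T\subseteq U$ is *admissible in $U$* if $2\le|T|\le7$ and $\mathrm{def}(U\setminus T)=\mathrm{def}(U)$. In a clique partition of $U$ with $\mathrm{def}(U)$ singletons, every part of size between 2 and 7 is admissible. So is every six-vertex subset of a part of size at least 8.

Starting from $U=V_0$, we repeatedly remove a largest admissible clique and make it a coalition. When there is none, the remaining vertices become singletons. We call this the *greedy procedure*. Started on any set $U$, it leaves exactly $\mathrm{def}(U)$ singletons. Its welfare is therefore at least
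$$
\tfrac12\bigl(|U|-\mathrm{def}(U)\bigr).\tag{4}
$$

For a second guarantee, define
$$
g(k)=k-1-\sum_{i=3}^k\frac1{\min\{i,6\}}\qquad(k\ge1).
$$
Thus $g(1)=0$, $g(2)=1$, and $g(3)=5/3$. For $k\ge3$, the increments $g(k)-g(k-1)$ are nondecreasing and lie in $[\frac23,\frac56]$. For a clique partition $\mathcal R$, let $g(\mathcal R)=\sum_{R\in\mathcal R}g(|R|)$, and let $s(\mathcal R)$ be its number of singletons. Let $\gamma(U)$ be the maximum of $g(\mathcal R)$ over the clique partitions of $U$.

**Lemma 5.** *Let $0\le\theta\le1/3$, and let $\mathcal R$ be a clique partition of $U$ with $\theta\le1/\min\{|R|,6\}$ for all $R\in\mathcal R$. Then some clique partition $\mathcal R'$ of $U$ has $\mathrm{def}(U)$ singletons and satisfies*
$$
g(\mathcal R')+\theta s(\mathcal R')\ge g(\mathcal R)+\theta s(\mathcal R).
$$

*Proof.* Fix a partition $\mathcal T$ of $U$ into cliques of size at most three with $\mathrm{def}(U)$ singletons. While $s(\mathcal R)>\mathrm{def}(U)$, choose a singleton $z$ of $\mathcal R$ whose part $Z\in\mathcal T$ has at least two vertices.

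If another part of $\mathcal R$ lies inside $Z$, add $z$ to it. Then $s$ decreases, and $g+\theta s$ increases by $1-2\theta$ or by $\frac23-\theta$.

Otherwise, take $y\in Z\setminus\{z\}$. Its part $Y\in\mathcal R$ is not inside $Z$, so $|Y|\ge2$. Replace $\{z\}$ and $Y$ by $\{z,y\}$ and $Y\setminus\{y\}$.

- If $|Y|\ge3$, then $s$ decreases, and $g+\theta s$ changes by $1/\min\{|Y|,6\}-\theta\ge0$.
- If $|Y|=2$, then $g$ and $s$ are unchanged, and the number of two-vertex parts lying inside parts of $\mathcal T$ increases.

Every move preserves the hypothesis on $\theta$. At most $|U|$ consecutive moves leave $s$ unchanged, so the process ends. ∎

**Lemma 6.** *The greedy procedure started on $U$ obtains welfare at least $\gamma(U)$.*

*Proof.* We use induction on $|U|$. By Lemma 5 with $\theta=0$, there is a clique partition $\mathcal R$ of $U$ with $g(\mathcal R)=\gamma(U)$ and $s(\mathcal R)=\mathrm{def}(U)$. If no admissible clique has size at least three, all parts of $\mathcal R$ have size at most two. Then $\gamma(U)$ equals (4), and we are done.

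Otherwise, let $T$ be the first clique chosen, and put $\theta=1/\min\{|T|,6\}\le1/3$. If $|T|\le5$, no part of $\mathcal R$ is larger than $T$, as it would contain a larger admissible clique. So in all cases $\theta\le1/\min\{|R|,6\}$ for every $R\in\mathcal R$.

Delete the vertices of $T$ from $\mathcal R$ one at a time. A deletion lowers $g+\theta s$ by $\theta$ in a singleton, by $1-\theta$ in a part of size two, and by at most $1-\theta$ in a larger part. The total loss is at most $|T|(1-\theta)\le|T|-1$. Applying Lemma 5 to the resulting partition gives
$$
\gamma(U\setminus T)+\theta\,\mathrm{def}(U\setminus T)\ge\gamma(U)+\theta\,\mathrm{def}(U)-(|T|-1).
$$
Since $T$ is admissible, $\gamma(U)\le\gamma(U\setminus T)+\mathrm{uw}(T)$. The induction hypothesis completes the proof. ∎

### 5.3 Step 3: Turning singletons into leaves

Let $a=\mathrm{def}(V_0)$, and let $W_2$ be the welfare obtained in Step 2.

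**Lemma 7.** *From the output of Step 2, one can compute in polynomial time a partition of $V_0$ into cliques of size at most seven and stars with two leaves that has welfare $W_2+a/3$.*

*Proof.* We maintain a partition into cliques and two-leaf stars in which the numbers of singletons and stars sum to $a$. Detaching either leaf of each star gives a clique partition with $a$ singletons, which is the minimum possible. Hence a singleton is adjacent to no other singleton, no leaf, and no vertex in a clique of size at least three. Nor is it complete to a two-vertex clique. Any of these would give a clique partition with fewer than $a$ singletons.

Take a singleton $z$, and let $y=f(z)$, where $f$ is the assignment from Step 1. If $y$ lies in a two-vertex clique, add $z$ to that part. This forms a star and gains $1/3$. Otherwise $y$ is the center of a star. Since $f$ uses $y$ at most twice, some leaf $x$ of this star has $f(x)\ne y$. Replace $x$ by $z$, and make $x$ a singleton.

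Both moves increase the number of leaves $v$ whose center is $f(v)$. After at most $|V_0|$ moves no singleton remains, and there are $a$ stars. ∎

### 5.4 Approximation ratio

The following lemma bounds the welfare of an arbitrary coalition in terms of the two guarantees of Step 2.

**Lemma 8.** *Every coalition $C$ satisfies $\mathrm{uw}(C)\le\frac54\gamma(C)+\frac9{64}|C|$.*

*Proof.* Take a clique partition of $C$ that attains $\gamma(C)$ and, subject to this, maximizes the sum of the squared sizes. Call a part *big* if it has at least three vertices. We have three facts.

1. If $Q,Q'$ are distinct big parts with $|Q|\ge|Q'|$, no vertex of $Q'$ is complete to $Q$. Moving it would not decrease $g$ and would increase the sum of squares.
2. There is a non-edge between any two parts. For two big parts, this follows from fact 1. Otherwise the smaller part has size one or two, and if there were no non-edge, merging the parts would increase $g$.
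3. A singleton has no neighbor in a big part. Pairing it with this neighbor would gain 1 and lose at most $5/6$.

Let $k$ be the number of parts, $s$ the number of singletons, and $p_i$ the number of parts of size at least $i$. Put $x=\sum_{i\ge3}p_i$. Then
$$
|C|=2k-s+x,\qquad \gamma(C)=|C|-k-\frac x6-\frac{p_3}6-\frac{p_4}{12}-\frac{p_5}{30}.
$$

We count ordered nonadjacent pairs in $C$, including the pairs $(v,v)$. Each ordered pair of parts contributes at least 1. A pair of big parts $Q,Q'$, equal or not, contributes at least $\min\{|Q|,|Q'|\}$. A singleton and a big part $Q$ contribute $|Q|$ in each order. Since
$$
\sum_{Q,Q'\text{ big}}\bigl(\min\{|Q|,|Q'|\}-1\bigr)=2p_3^2+\sum_{i\ge4}p_i^2,\qquad \sum_{Q\text{ big}}(|Q|-1)=x+p_3,
$$
we obtain
$$
|C|^2-2e(C)\ge k^2+2p_3^2+p_4^2+p_5^2+2s(x+p_3).
$$

From now on, divide $k,s,x$ and the $p_i$ by $|C|$, keeping their names. Then $k=(1+s-x)/2$. Using $1-k^2-\frac54(1-k)=\frac9{64}-(k-\frac58)^2$, we get
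$$
\frac{\mathrm{uw}(C)-\frac54\gamma(C)}{|C|}\le\frac9{64}+A-B,
$$
where, with $h=\frac32x+2p_3$,
$$
\begin{aligned}
A&=\tfrac5{24}x+\bigl(\tfrac5{24}p_3-2p_3^2\bigr)+\bigl(\tfrac5{48}p_4-p_4^2\bigr)+\bigl(\tfrac1{24}p_5-p_5^2\bigr),\\
B&=\tfrac14\bigl(x+\tfrac14-s\bigr)^2+2s(x+p_3)=\tfrac14x^2+\tfrac18x+\tfrac1{64}+s\bigl(h-\tfrac18\bigr)+\tfrac14s^2 .
\end{aligned}
$$
It remains to show that $A\le B$.

*Case $h\ge1/8$.* We drop the last two terms of $B$, which are nonnegative. Maximizing $\frac1{12}x-\frac14x^2$ and the three bracketed quadratics in $A$ separately gives
$$
A-B\le\frac1{144}+\frac{25}{4608}+\frac{25}{9216}+\frac1{2304}-\frac1{64}=-\frac1{9216}.
$$

*Case $h<1/8$.* Here $s(h-\frac18)+\frac14s^2\ge-(\frac18-h)^2\ge-\frac1{64}+\frac h8$. Thus $B\ge\frac5{16}x+\frac14p_3$. Since $p_4+p_5\le x$, we have
$$
A\le\tfrac5{24}x+\tfrac5{48}x+\tfrac5{24}p_3=\tfrac5{16}x+\tfrac5{24}p_3\le B .
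$$
This proves the lemma. ∎

Now sum Lemma 8 over an optimal partition of $G_0$. The values $\gamma(C)$ sum to at most $\gamma(V_0)$, which is at most $W_2$ by Lemma 6. By (4), $|V_0|\le2W_2+a$. Hence
$$
\mathrm{opt}(G_0)\le\frac54W_2+\frac9{64}(2W_2+a)=\frac{49}{32}W_2+\frac9{64}a\le\frac{49}{32}\Bigl(W_2+\frac a3\Bigr).
$$
By Lemma 7, the final partition $\mathcal P$ has welfare $W_1+W_2+a/3$. Together with (3) and $\frac32<\frac{49}{32}$, this gives $\mathrm{opt}(G)\le\frac{49}{32}\mathrm{uw}(\mathcal P)$.

### 5.5 Complexity

Testing whether a set has an assignment is a bipartite matching problem. The minimal crowded sets are exactly the minimal sets with no assignment, so one can be found by discarding vertices one at a time. Step 1 therefore uses $O(n^2)$ matching computations. Step 2 has at most $n$ rounds, each with $O(n^7)$ evaluations of $\mathrm{def}$. Step 3 makes at most $n$ moves. The algorithm thus runs in polynomial time, which completes the proof of Theorem 3. ∎
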